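# On the Error Bound for Learning on Probabilistic Labels: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classification on probabilistic labels uses noisy observations of class probabilities in place of 0/1 labels. For this problem, Peng, Wong and Yu state that a classifier based on Gaussian process regression has excess error $\tilde O(n^{-(2+\gamma)/4})$, where $\gamma$ is the noise exponent. We show that their theorem is false as printed, so it has no proof at full strength. We then give a short proof of the same inequality, for the same classifier, under additional hypotheses. When the true probability lies in the regression model, the inequality holds for every sample size and confidence level if the model is finite-dimensional. For the radial basis function kernel and a regular feature distribution, it holds for all failure probabilities $\delta\ge\exp(-n^a)$, for any fixed $a<1$. It fails for $a=1$.

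## 1 Introduction

Consider a binary classification problem in which each of $n$ training instances carries a noisy estimate of its probability of belonging to class 1. Peng, Wong and Yu [1] fit these estimates by Gaussian process regression (GPR) and threshold the fit at $1/2$. They call the result the *fractional score-based classifier* (FSC). Their main theorem [1, Theorem 4.1] assumes a noise condition with parameters $c>0$ and $\gamma\ge0$. It asserts that, with probability at least $1-\delta$, the excess error of FSC satisfies

$$E(h)\le 2\sqrt c\left(\frac{C_1+C_2\ln n+C_3\ln\frac1\delta}{n}\right)^{\frac{2+\gamma}{4}},\tag{1.1}$$

where $C_1,C_2,C_3$ do not depend on $n$ or $\delta$.

**Motivation:** We want a simple proof of (1.1). The obstacle is that the noise condition only limits how many instances have probabilities near $1/2$. It says nothing about how one instance informs us about another. We must therefore also determine when (1.1) is true.

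**Contributions:** Firstly, we disprove the printed statement. For every $\gamma\ge0$, no learning algorithm satisfies it, even with constants that depend on the distribution (Theorem 5.1). Our positive result therefore falls short of that statement, as any correct result must.

Secondly, we prove (1.1), with $C_2=0$, under explicit additional hypotheses (Theorem 4.1). The proof tests the linear equation defining GPR against its own error. This leaves two averages of independent vectors, and one elementary lemma bounds both. No covering numbers, spectral decompositions or matrix Bernstein inequalities are needed.

Thirdly, we show that our restriction on $\delta$ cannot be dropped, even for uniform features on an interval (Theorem 5.2).

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the corrected theorem and Section 5 the counterexamples. Section 6 discusses the hypotheses and Section 7 concludes. The proofs are in Appendices A and B.

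## 2 Related Work

**2.1 Plug-in Classification.** The noise condition comes from Tsybakov [2]. Audibert and Tsybakov [3] showed that, under it, a uniform regression error $\rho$ gives excess error $O(\rho^{1+\gamma})$. We repeat their argument. The closest work to our positive result is that of Cabannes, Rudi and Bach [4], who obtain super-fast classification rates from uniform concentration of kernel ridge regression. Thus the existence of such rates under regularity assumptions is known. What we add is a short derivation of the particular form (1.1) and examples that delimit it.

Our counterexamples use classical methods. The first combines Assouad's random signs [5] with the Fatou argument of slow-rate theorems [6]. The second is a change of measure in the style of Bahadur [7].

**2.2 Kernel Regression.** Fischer and Steinwart [8] prove uniform error bounds using integral operators and interpolation spaces. Their setting is more general than ours. However, their rate theorem has $\ln^2(1/\delta)$ in the squared error and requires $n$ to be large in terms of $\delta$, so it does not directly give (1.1). Mourtada and Rosasco [9] give an elementary analysis of ridge regression, but for the expected squared prediction error.

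The modified inner product used below defines the *equivalent kernel*, which Yang, Bhattacharya and Pati [10] use for uniform bounds on GPR. Our quantity $N_n$ is the maximal leverage, as in [11, 12]. The use of $\cosh$ for concentration of random vectors is due to Pinelis [13]. We prove everything that we need from these works.

## 3 Problem Definition

**Traditional Setting:** Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$. Write $\eta(x)=\Pr(Y=1\mid X=x)$ and $g=\eta-\frac12$. The Bayes classifier is $h^*=\mathbb I_{g\ge0}$. By conditioning on $X$, the excess error $E(h)=\Pr(h(X)\ne Y)-\Pr(h^*(X)\ne Y)$ satisfies

$$E(h)=2\,\mathbb E_X\big[|g(X)|\,\mathbb I_{h(X)\ne h^*(X)}\big]\le1.\tag{3.1}$$

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and the phrase "almost every", refer to the law of $X$.

**Probabilistic Setting:** The dataset consists of pairs $(x_i,f_i)$, $i=1,\dots,n$, with $f_i=\eta(x_i)+\varepsilon_i$. The $x_i$ are copies of $X$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. As in the analysis of [1], the scores $f_i$ are not truncated.

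**Problem:** We ask when (1.1) holds. Throughout, $C$ denotes a constant that may change between occurrences and may depend on the distribution and the kernel, but not on $n$ or $\delta$.

## 4 Fractional Score-based Classifier

**4.1 Gaussian Process Regression.** Let $k$ be a continuous positive semidefinite kernel on $\mathbb R^d$ such that $k(X,X)$ is bounded. Let $H$ be its reproducing kernel Hilbert space, which is separable. With $K=(k(x_i,x_j))_{i,j}$ and prior mean $1/2$, GPR returns $\hat\eta=\frac12+\hat g$, where

$$\hat g=\sum_{i=1}^n\alpha_ik(x_i,\cdot),\qquad (K+\sigma^2I)\alpha=\big(f_i-\tfrac12\big)_{i=1}^n.\tag{4.1}$$

FSC is the classifier $h=\mathbb I_{\hat g\ge0}$.

The kernel chosen in [1] is the radial basis function (RBF) kernel $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. We use two standard facts about its space $H$ [14, Chapter 4].

- **(R1)** Every $v\in H$ is real analytic, and $|\partial^\nu v(x)|\le C_\nu\|v\|_H$ for every $x$ and every multi-index $\nu$.
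- **(R2)** If $d=\ell=1$, then $H$ contains $p(x)e^{-x^2/2}$ for every polynomial $p$.

**4.2 Theoretical Analysis.**

**DEFINITION 1. (NOISE CONDITION)** *The noise condition with parameters $c>0$ and $\gamma\ge0$ holds if $\Pr(|g(X)|<t)<ct^\gamma$ for all $t\in(0,\frac12)$.*

The formula in [1] has an extra expectation around $|g|$. Section 6 explains why this does not rescue the printed theorem.

**THEOREM 4.1. (CORRECTED ERROR BOUND)** *Assume the noise condition and $g\in H$. In each of the following cases there are constants $C_1,C_3$ such that FSC satisfies (1.1), with $C_2=0$, with probability at least $1-\delta$.*

*(a) The space $H$ is finite-dimensional once functions equal almost everywhere are identified. Here $n\ge1$ and $\delta\in(0,1]$ are arbitrary.*

*(b) The kernel is the RBF kernel, and $X$ lies in a cube on which it has a density bounded away from zero (and bounded above, if $\gamma=0$). Here $n\ge1$ is arbitrary and $\exp(-n^a)\le\delta\le1$, for any fixed $a\in(0,1)$.*

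*Proof:* See Appendix A.

Case (a) includes linear and polynomial kernels with any bounded feature distribution, and the RBF kernel with finitely many possible feature vectors. Case (b) includes fixed $\delta$ and polynomially small $\delta$.

For fixed $\delta$, the proof gives $E(h)=O(n^{-(1+\gamma)/2})$ in case (a), and $E(h)=O(n^{-(1+\gamma)/2+\epsilon})$ for every $\epsilon>0$ in case (b). Both improve on (1.1) when $\gamma>0$.

## 5 Counterexamples

We say that (1.1) *fails* for a distribution if no constants $C_1,C_2,C_3$ make it hold with probability at least $1-\delta$ for all the values of $n$ and $\delta$ considered. In this section $k$ is the RBF kernel and $d=1$.

**THEOREM 5.1. (FAILURE FOR EVERY ALGORITHM)** *For every $\gamma\ge0$ and every learning algorithm, there is a distribution satisfying the noise condition with exponent $\gamma$ for which (1.1) fails at $\delta=1/8$. We may require either that $X\in[0,1]$, or that $g\in H$ with $\|g\|_H^2\le2$.*

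**THEOREM 5.2. (FAILURE AT EXPONENTIAL CONFIDENCE)** *Let $\ell=1$, let $X$ be uniform on $[-1,1]$, and let $g(x)=\frac12xe^{-x^2/2}$. Then $g\in H$ and the noise condition holds with $c=4$ and $\gamma=1$. For FSC, (1.1) fails on the range $\delta\ge e^{-n}$.*

*Proofs:* See Appendix B.

## 6 Discussion

Theorem 5.1 shows that the noise condition is insufficient, and that adding $g\in H$ is still insufficient. Theorem 5.2 shows that case (b) of Theorem 4.1 cannot be extended to $a=1$.

The condition printed in [1] is $\Pr(\mathbb E[|\eta(x)-\frac12|]<t)<ct^\gamma$. If the inner expectation is over the dataset, it has no effect and we obtain Definition 1. If it is over $x$, it is a number $\mu$. Whenever $\mu>0$, the condition then holds for every $\gamma$ with any $c>\mu^{-\gamma}$. Our counterexamples have $\mu>0$, and the value of $c$ can be absorbed into $C_1,C_2,C_3$. They therefore apply under both readings.

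Our negative results concern the theorem under the hypotheses given in the body of [1]. Of its separately posted appendix we have seen only the opening, which specifies the prior mean and the kernel. We make no claim about individual steps of the original proof.

It is also suggested in [1] that other convex regression models can replace GPR. Our proof allows this. Suppose that $\hat g$ minimizes $\sum_i(v(x_i)+\frac12-f_i)^2+\sigma^2\|v\|_H^2$ over a convex subset of $H$ containing $g$. Differentiating in the direction $g-\hat g$ gives (A.1) below with "$\le$" in place of "$=$", which is all that the proof uses.

## 7 Conclusion and Future Work

The bound (1.1) does not follow from the noise condition alone. It has a short proof for well-specified finite-dimensional models, and for well-specified RBF models with regular features and $\delta\ge\exp(-n^a)$. Natural next steps are to treat truncated scores, whose noise is biased, and kernels whose bandwidth varies with $n$.

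## A Appendix: Proof of Theorem 4.1

**A.1 Notation.** Put $L=\ln(4/\delta)>1$ and $\lambda=\sigma^2/n$. Give $H$ the equivalent Hilbert norm

$$\|v\|_*^2=\|v\|_2^2+\lambda\|v\|_H^2.$$

Let $N=N_n$ be the least number $N\ge1$ such that $\|v\|_\infty^2\le N\|v\|_*^2$ for all $v\in H$. It is finite because $k(X,X)$ is bounded.

Let $\phi_x\in H$ represent evaluation at $x$ in the new inner product, so that $v(x)=\langle v,\phi_x\rangle_*$. Testing against a countable dense set of functions $v$ shows that $\|\phi_x\|_*^2\le N$ for almost every $x$. Finally, set

$$\rho=AN\sqrt{L/n},\qquad A=\max\{2,\ 2\sigma(2+\|g\|_H)\}.$$

**A.2 Two Lemmas.**

**LEMMA A.1.** *Let $Z_1,\dots,Z_n$ be independent integrable vectors in a separable Hilbert space, and let $(Z_i')$ be an independent copy of the sequence. Let $\tau>0$, and suppose that $\mathbb E\cosh(s\|Z_i-Z_i'\|)\le e^{s^2\tau^2}$ for all $i$ and all $s>0$. Then, with probability at least $1-\delta/2$,*

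$$\Big\|\frac1n\sum_i(Z_i-\mathbb EZ_i)\Big\|\le2\tau\sqrt{L/n}.$$

*Proof:* The function $r\mapsto\cosh\sqrt r$ is convex on $[0,\infty)$, by its power series. Since $\|y\pm z\|^2=\|y\|^2+\|z\|^2\pm2\langle y,z\rangle$ and $|\langle y,z\rangle|\le\|y\|\|z\|$, it follows that

$$\frac{\cosh\|y+z\|+\cosh\|y-z\|}2\le\frac{\cosh(\|y\|+\|z\|)+\cosh(\|y\|-\|z\|)}2=\cosh\|y\|\cosh\|z\|.$$

Let $S=\sum_i(Z_i-\mathbb EZ_i)$. Apply Jensen's inequality, and then the last display once for each of the independent symmetric vectors $s(Z_i-Z_i')$:

$$\mathbb E\cosh(s\|S\|)\le\mathbb E\cosh\Big(s\Big\|\sum_i(Z_i-Z_i')\Big\|\Big)\le e^{ns^2\tau^2}.$$

Markov's inequality gives $\Pr(\|S\|>r)\le2e^{ns^2\tau^2-sr}$. Take $r=2\tau\sqrt{nL}$ and $s=r/(2n\tau^2)$. ∎

**LEMMA A.2.** *If $g\in H$ and $\rho<\frac12$, then $\|\hat g-g\|_\infty\le\rho$ with probability at least $1-\delta$.*

*Proof:* Let $u=\hat g-g$. Equation (4.1) says that $\sigma^2\alpha_i=\varepsilon_i-u(x_i)$. Multiplying by $u(x_i)/n$ and summing gives

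$$\lambda\langle g+u,u\rangle_H=\frac1n\sum_i\big(\varepsilon_i-u(x_i)\big)u(x_i).\tag{A.1}$$

Define the two averages

$$M=\frac1n\sum_i\phi_{x_i}\otimes\phi_{x_i}-\mathbb E[\phi_X\otimes\phi_X],\qquad W=\frac1n\sum_i\varepsilon_i\phi_{x_i},$$

where tensors carry the Hilbert–Schmidt norm induced by $\|\cdot\|_*$. Add $\|u\|_2^2$ to both sides of (A.1) and use the Cauchy–Schwarz inequality:

$$\begin{aligned}\|u\|_*^2&=-\langle M,u\otimes u\rangle+\langle W,u\rangle_*-\lambda\langle g,u\rangle_H\\&\le\|M\|\,\|u\|_*^2+\big(\|W\|_*+\sqrt\lambda\,\|g\|_H\big)\|u\|_*.\end{aligned}\tag{A.2}$$

Lemma A.1 applies to $M$ with $\tau=N$. Indeed, $\|\phi_x\otimes\phi_x-\phi_{x'}\otimes\phi_{x'}\|^2\le\|\phi_x\|_*^4+\|\phi_{x'}\|_*^4\le2N^2$, and $\cosh r\le e^{r^2/2}$.

Conditionally on the $x_i$, it also applies to $W$ with $\tau=\sigma\sqrt N$, because $\mathbb E\cosh(s\sqrt N(\varepsilon_i-\varepsilon_i'))=e^{s^2\sigma^2N}$.

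Thus, with probability at least $1-\delta$,

$$\|M\|\le2N\sqrt{L/n}\le\rho<\tfrac12,\qquad\|W\|_*\le2\sigma\sqrt{NL/n}.$$

Since $NL\ge1$, (A.2) now gives $\|u\|_*\le2\sigma(2+\|g\|_H)\sqrt{NL/n}$. Hence $\|u\|_\infty\le\sqrt N\|u\|_*\le\rho$. ∎

**A.3 Proof of the Theorem.** Let $\bar c=\max\{c,2^\gamma\}$. We claim that, with probability at least $1-\delta$,

$$E(h)\le\min\{1,\ 2\bar c\rho^{1+\gamma}\}.\tag{A.3}$$

If $\rho\ge\frac12$, the right side equals 1. Otherwise, on the event of Lemma A.2, almost every $x$ with $h(x)\ne h^*(x)$ has $|g(x)|\le\rho$. Then (3.1) and the noise condition, with $t\downarrow\rho$, give $E(h)\le2\rho\cdot c\rho^\gamma$. This proves (A.3).

It remains to deduce

$$E(h)\le C(L/n)^{(2+\gamma)/4},\tag{A.4}$$

which is (1.1) with $C_3=(C/(2\sqrt c))^{4/(2+\gamma)}$, $C_1=C_3\ln4$ and $C_2=0$.

*Case (a).* The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are equivalent on a finite-dimensional space, so $N_n$ is bounded. In (A.3), use $\min\{1,y\}\le y^\theta$ with $\theta=\frac{2+\gamma}{2+2\gamma}\le1$. This gives (A.4).

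*Case (b), $\gamma>0$.* We first bound $N_n$ by the usual Taylor proof of an interpolation inequality. After translating and rescaling, the cube is $[0,1]^d$. Fix an integer $m\ge1$ and put $r=n^{-1/(2m+d)}$. Each point $x$ of the cube lies in a subcube $Q$ of side $r$.

For $v\in H$, let $p$ be its Taylor polynomial of degree $m-1$ at $x$. By (R1), $|v-p|\le Cr^m\|v\|_H$ on $Q$. Equivalence of norms on polynomials of degree less than $m$, scaled to $Q$, and the lower bound on the density give

$$v(x)^2=p(x)^2\le Cr^{-d}\int_Qp^2\le Cr^{-d}\big(\|v\|_2^2+r^{2m+d}\|v\|_H^2\big)\le Cr^{-d}\|v\|_*^2,$$

with constants independent of $v$, $x$ and $r$. As $m$ is arbitrary,

$$N_n=O(n^\epsilon)\quad\text{for every }\epsilon>0.\tag{A.5}$$

The restriction on $\delta$ gives $n/L\ge n^{1-a}/3$, so $N_n^{1+\gamma}\le C(n/L)^{\gamma/4}$. By (A.3), $E(h)\le C(L/n)^{(1+\gamma)/2-\gamma/4}$, which is (A.4).

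*Case (b), $\gamma=0$.* If $g\equiv0$, then $E(h)=0$. Otherwise we show that the noise condition holds with a positive exponent. We use the classical sublevel estimate [15]: if $m\ge1$ and a smooth function $v$ has $|v^{(m)}|\ge1$ on an interval, then the subset of that interval where $|v|\le t$ has measure at most $C_mt^{1/m}$.

By analyticity, each point of the cube has a ball around it on which some directional derivative $\partial_e^mg$, with $m\ge0$, is bounded away from zero. If $m=0$, the set $\{|g|<t\}$ misses this ball for small $t$. If $m\ge1$, the sublevel estimate on chords parallel to $e$ shows that the set has volume $O(t^{1/m})$ in the ball.

Finitely many such balls cover the cube, and the density is bounded above. Hence the noise condition holds with some $c'>0$ and $\gamma'>0$. The previous case gives $E(h)\le C(L/n)^{(2+\gamma')/4}$, which implies (A.4) because $L/n\le3$. ∎

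## B Appendix: Proofs of the Counterexamples

**B.1 Proof of Theorem 5.1.** Let $\beta=\max\{\gamma,\frac12\}$ and take distinct real points $z_2,z_3,\dots$. For $j\ge1$, *block $j$* consists of the $2^j$ points $z_i$ with $2^j\le i<2^{j+1}$. Spread the mass $w_j=(2^\beta-1)2^{-j\beta}$ evenly over this block, and note that $\sum_jw_j=1$. On block $j$ put $g(z_i)=\omega_i2^{-j}$, with signs $\omega_i=\pm1$. For every choice of signs and every $t\in(0,\frac12)$,

$$\Pr(|g(X)|<t)=\sum_{j:\,2^{-j}<t}w_j<2^\beta t^\beta\le2^\beta t^\gamma.$$

To have $X\in[0,1]$, take $z_i=1/i$. To have $g\in H$, take $z_i=3\ell i$ instead. The Gram matrix $G=(e^{-9(i-i')^2/2})_{i,i'}$ then has unit diagonal and off-diagonal row sums below $\frac12$. So it is a bounded operator on square-summable sequences, with $G\succeq\frac12I$. The vector $y=(g(z_i))_i$ has $\|y\|^2=\sum_j2^j4^{-j}=1$. Hence $\sum_i(G^{-1}y)_ik(z_i,\cdot)$ is a version of $g$ in $H$, with squared norm $\langle y,G^{-1}y\rangle\le2$.

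Now draw the signs independently and uniformly, and let $n_j=\lfloor\sigma^28^j/(4w_j)\rfloor$ for large $j$. Consider two sign sequences that differ at a single point of block $j$. The corresponding laws of a dataset of size $n_j$ have Kullback–Leibler divergence

$$n_j\cdot w_j2^{-j}\cdot\frac{(2\cdot2^{-j})^2}{2\sigma^2}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. Any algorithm therefore disagrees with $h^*$ at that point with probability at least $\frac14$, averaged over the signs.

Let $F_j\in[0,1]$ be the fraction of block $j$ on which the algorithm, given $n_j$ instances, disagrees with $h^*$. Then $\mathbb EF_j\ge\frac14$, so $\Pr(F_j\ge\frac18)\ge\frac17$. By the reverse Fatou lemma,

$$\mathbb E_\omega\Big[\limsup_j\Pr\big(F_j\ge\tfrac18\mid\omega\big)\Big]\ge\tfrac17.$$

So there is one sign sequence for which $F_j\ge\frac18$ has probability greater than $\frac18$ for infinitely many $j$. On this event, (3.1) gives

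$$E(h)\ge\tfrac14w_j2^{-j}\ge b\,n_j^{-(1+\beta)/(3+\beta)},$$

with $b>0$ independent of $j$.

Finally, $\frac{1+\beta}{3+\beta}<\frac{2+\gamma}4$. For $\gamma\le\frac12$ the left side is $\frac37$, and for $\gamma>\frac12$ the inequality reduces to $\gamma^2+\gamma+2>0$. Thus (1.1) fails at $\delta=\frac18$. ∎

**B.2 Proof of Theorem 5.2.** By (R2), $g\in H$. On $[-1,1]$ we have $0.3|x|\le|g(x)|\le|x|/2$, which gives the noise condition.

Fix $t\in(0,\frac13)$ with $15t^3\le\sigma^2$. Let $\psi$ be a continuous function that vanishes outside $[0,3t]$, equals $-3t$ on $[t,2t]$, and satisfies $|\psi|\le3t$. Then $\|\psi\|_2^2\le13.5\,t^3$, and $g+\psi\le-2t$ on $[t,2t]$. By (R2) and the Weierstrass approximation theorem, some $v\in H$ satisfies

$$\|v\|_2^2\le14t^3,\qquad g+v\le-t\ \text{ on }[t,2t].$$

Let $P_n$ be the true law of the dataset, and let $Q_n$ be its law when the scores are centered at $\eta+v$. Then $\mathrm{KL}(Q_n\|P_n)=n\|v\|_2^2/(2\sigma^2)\le7nt^3/\sigma^2$.

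Let $D_n$ be the event that $h=0$ almost everywhere on $[t,2t]$. Lemma A.2 does not use the restriction $0\le\eta\le1$, so it applies to $g+v$. With $\delta=\frac12$, its radius $\rho$ tends to 0 by (A.5). Hence $Q_n(D_n)\ge\frac12$ for large $n$. The data processing inequality gives

$$\mathrm{KL}(Q_n\|P_n)\ge Q_n(D_n)\ln\frac1{P_n(D_n)}-\ln2.$$

Therefore, for large $n$,

$$P_n(D_n)\ge\tfrac14e^{-14nt^3/\sigma^2}>\delta_n,\qquad\text{where }\delta_n=e^{-15nt^3/\sigma^2}\ge e^{-n}.$$

On $D_n$, the true excess error is at least $2\cdot0.3t\cdot\frac t2=0.3t^2$. If (1.1) held at $\delta=\delta_n$ for all $n$, then letting $n\to\infty$ would give

$$0.3\,t^2\le4\big(15C_3t^3/\sigma^2\big)^{3/4}.$$

The right side is $O(t^{9/4})$, so this is false for small $t$. ∎
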